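# Catalysts in the Evolution of Rules for Playing Normal Form Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rules for playing randomly drawn games may owe their success to other rules that have died out. We ask which sets of rules can be made the exact survivors of iterated strict dominance by adding finitely many rules, all of which disappear. A necessary and sufficient condition is given for any number of players and any atomless distribution of games. For two players it yields a dichotomy. Provided the rival rules can be improved upon, every strict equilibrium can be made the sole survivor, unless the games are weighted potential games with common weights. In that case only the potential maximizer can. With uniformly drawn payoffs, altruism can be made to take over from every interior initial state.

*Keywords:* Rules, evolutionary dynamics, iterated dominance, equilibrium selection, potential games. *JEL Classification:* C72, C73, D83.

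## 1 Introduction

In the model of Germano (2004), a game is drawn each period and played according to rules, that is, maps from games to strategies. The weights on a finite list of rules evolve with their performance, and rules that are iteratively strictly dominated in the resulting *average game* die out almost surely. Since any list is incomplete, Germano also considers expanded lists. He shows that a rule prescribing dominated strategies can be driven out by adding an improved copy of it, and he gives an example of a non-Nash rule that no added rule dominates.

We ask what can be achieved by added rules that themselves die out. Call such rules *catalysts*. They change neither the games nor the players' information, and an observer of the long run never sees them. Can they decide which of the original rules survive? In Germano's first example, both naive play and altruistic play are strict equilibria, so the outcome depends on the initial state. Can catalysts make altruism win from every interior state?

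They can. Proposition 1 characterizes all sets of rules that catalysts can select, for any number of players and any atomless distribution of games. Two things stand in the way of selection. The first is a group of rivals that support each other as exact best replies, game by game. An arbitrarily small probability of playing dominated strategies removes this obstacle. The second is a finite system of linear inequalities. For typical distributions, this system says only that the target is closed under best replies (Proposition 2). For two players, the sole exception is a weighted potential environment, where selection must raise the potential (Proposition 3). For three players, even a unique potential maximizer can fail to be selectable. Finally, with uniformly drawn payoffs and imperfect rules, the distributions over old rules that a selected new profile can approximately reproduce form exactly the Hannan set (Proposition 4).

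The closest earlier work adds strategies whose payoffs are chosen by the modeler. Kim and Wong (2010) make any strict equilibrium of a coordination game stochastically stable by adding dominated strategies. Von Schemde and von Stengel (2008) and Govindan, Laraki, and Pahl (2023) characterize by their index the equilibria that added strategies can make unique. The latter also observe that, with free payoffs, one new strategy per player makes any strict equilibrium the dominance solution. Here no payoff is free, since the performance of a new rule is dictated by the games. This is the source of both obstacles.

A second literature selects by iterated dominance through private information and types with dominant strategies; see Frankel, Morris, and Pauzner (2003), Weinstein and Yildiz (2007), and Morris, Oyama, and Takahashi (2024). Both potential maximization and arbitrary selection appear there. We use no private information, dominance regions, or supermodularity.

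Our construction borrows from Abreu and Matsushima (1992) the idea of cutting an interaction into many small pieces that unravel one at a time. They drive the unraveling with fines. We have no transfers, and must produce the incentives from the games themselves, through faint correlations between the catalysts. These use the standard dyadic decomposition of a triangular matrix, whose logarithmic cost is familiar from Kwapień and Pełczyński (1970).

Section 2 sets out the model and three tools. Section 3 gives the results and examples, and Section 4 discusses their limits.

## 2 Framework and Preliminary Notions

There are players $I=\{1,\dots,n\}$, $n\ge2$, with finite strategy sets $S_i$ of size at least two and mixed strategy sets $\Sigma_i$. A game $\gamma$ is identified with its array of payoffs. Games are drawn from a compact set $G$ according to a Borel probability measure $\mu$, which is **atomless** unless otherwise stated. Let $\Lambda$ bound all payoffs in absolute value.

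A **rule** for player $i$ is a Borel map $G\to\Sigma_i$. An **environment** $(G,\mu,R)$ specifies a finite list $R_i$ of rules for each player, with $R=\times_iR_i$. For bounded Borel maps $x^i:G\to\mathbb R^{S_i}$, extend payoffs multilinearly and put
$$u(x)=\int_G\gamma\big(x^1(\gamma),\dots,x^n(\gamma)\big)\,d\mu(\gamma)\in\mathbb R^n .$$
The **average game** $\gamma_\infty$ is the restriction of $u$ to $R$. We identify a mixture of rules with its pointwise average, which is again a rule. A **direction** is a bounded Borel map $G\to\mathbb R^{S_i}$ whose coordinates sum to zero. Every direction is a multiple of a difference of two rules.

Throughout, $Q=\times_iQ_i$ is a nonempty product subset of $R$. The rules in $R_i\setminus Q_i$ are called **outsiders**.

**Definition 1** *The set $Q$ is **selectable** if there is a finite expansion $R'\supset R$ in whose average game iterated deletion of strictly dominated rules leaves exactly $Q$. Domination by mixtures is allowed. The added rules are called **catalysts**.*

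The order of deletion is irrelevant in finite games. To let some new rules survive, one simply includes them in $R$ beforehand.

Germano's stochastic aggregate log-monotonic dynamics updates the weight on rule $r$ of player $i$ by
$$\rho^i_{r,t+1}\ \propto\ \rho^i_{r,t}\exp\Big(\alpha^i(\rho_t)\,\gamma_t^i\big(r(\gamma_t),\rho_t^{-i}(\gamma_t)\big)\Big),$$
where the $\gamma_t$ are independent draws from $\mu$ and $\alpha^i$ is continuous and positive. The next lemma is his Proposition 1. We recall the argument to cover mixed dominators.

**Lemma 1** *If $R'$ selects $Q$, then from every interior initial state the weight on each rule outside $Q$ tends to zero almost surely.*

*Proof.* Use induction along the order of deletion. Let $r$ be deleted because of the mixture $d$, and put $Z_t=\log\rho^i_{r,t}-\sum_{r'}d_{r'}\log\rho^i_{r',t}$. The increments of $Z_t$ are bounded and have conditional means $\alpha^i(\rho_t)u^i(r-d,\rho_t^{-i})$. By induction, these means almost surely have negative upper limit. The strong law for martingale differences gives $Z_t\to-\infty$, and $\log\rho^i_{r,t}\le Z_t$. $\square$

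We use the following theorem of Dvoretzky, Wald, and Wolfowitz (1951). Given finitely many finite atomless signed measures $\nu$ and finitely many measurable functions $p_\omega\ge0$ with sum one, there is a measurable partition $(G_\omega)$ with $\nu(G_\omega)=\int p_\omega\,d\nu$ for all $\nu$ and $\omega$. Taking the $p_\omega$ constant gives the next lemma.

**Lemma 2** *Let $(\Omega,\pi)$ be a finite probability space, and fix finitely many bounded Borel maps for each player. There is a partition $(G_\omega)$ of $G$ such that $\mu(G_\omega)=\pi(\omega)$ and $\int_{G_\omega}\gamma(x(\gamma))\,d\mu=\pi(\omega)u(x)$ for every profile $x$ of these maps.*

We may therefore design rules as though they observed a **public device** $\omega$ independent of the game. A rule that is to follow $x_\omega$ in state $\omega$ is realized by following $x_\omega$ on $G_\omega$. This preserves all average payoffs, and rules that ignore the device are unchanged.

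The last tool detects which player holds the highest number, although each player responds only to his own.

**Lemma 3** *Let $j\in T\subset I$ with $|T|\ge2$, and let $\ell\ge1$. On a finite probability space there are random functions $g_l:\{0,\dots,2^\ell-1\}\to\{-1,0,1\}$, $l\in T$, such that for all $(\tau_l)_{l\in T}$,*
$$\mathbb E\prod_{l\in T}g_l(\tau_l)=\ell^{\,1-|T|}\,\mathbf 1[\tau_j>\tau_l\text{ for all }l\in T\setminus\{j\}],$$
*while the product over any nonempty proper subset of $T$ has mean zero.*

*Proof.* Write numbers with $\ell$ binary digits, most significant first. Draw a digit position uniformly, and an independent fair sign for each binary word of length less than $\ell$. Let $\sigma(\tau)$ be the sign of the word formed by the digits of $\tau$ before the drawn position. Put $(\varphi(\tau),\psi(\tau))=(\sigma(\tau),0)$ if the drawn digit of $\tau$ is 1, and $(0,\sigma(\tau))$ otherwise.

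Both functions have mean zero. Moreover $\mathbb E\,\varphi(\tau)\psi(\tau')=\mathbf 1[\tau>\tau']/\ell$, since only the first digit at which $\tau$ and $\tau'$ differ can contribute. Take independent copies $(\varphi_l,\psi_l)$ for $l\in T\setminus\{j\}$, and set $g_l=\psi_l$ and $g_j=\prod_{l\ne j}\varphi_l$. The formula follows by independence. In a product over a nonempty proper subset, some $\varphi_l$ or $\psi_l$ occurs without its partner, so the mean is zero. $\square$

## 3 Selection by Catalysts

### 3.1 Selectable Sets

A **substitution** $f=(f^i)$ assigns a rule $f^i(r)$, not necessarily in $R_i$, to each $r\in R_i$, and fixes every rule in $Q_i$. It is a **retraction** if each $f^i(r)$ is a mixture of rules in $Q_i$. We drop the player superscript when no confusion can arise. Each substitution gives a function $u\circ f:R\to\mathbb R^n$. Define
$$L_i=\operatorname{span}\{u\circ f-u\circ g:\ f,g\text{ substitutions with }f^{-i}=g^{-i}\}.$$
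This finite-dimensional space records how changes in the outsiders of player $i$ can affect everybody's payoffs. Its elements vanish wherever $r^i\in Q_i$.

**Proposition 1** *The set $Q$ is selectable if and only if the following hold.*

*(i) No rule is strictly dominated in the average game restricted to $Q$.*

*(ii) Every product set $P$ with $Q\subsetneq P\subset R$ contains an outsider, of some player $i$, that is strictly dominated against $P_{-i}$ by some rule, not necessarily in $R_i$.*

*(iii) There are a retraction $m$ and functions $D_i\in L_i$ such that*
$$u\circ m-u=D_1+\dots+D_n\ \text{ on }R,\qquad D_i^i(r)>0\ \text{ whenever }r^i\notin Q_i .$$

Condition (iii) splits the effect of moving into $Q$ into $n$ parts, the $i$th of which benefits player $i$. For a given $m$ it is a finite linear system, and if $Q$ is a single profile there is only one $m$. Evaluating it at $(r^i,q^{-i})$, where $D_j=0$ for $j\ne i$, gives
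$$u^i(m(r^i),q^{-i})-u^i(r^i,q^{-i})=D_i^i(r^i,q^{-i})>0\qquad(r^i\notin Q_i,\ q^{-i}\in Q_{-i}).\tag{1}$$

Call a rule **flawed** if, on a set of games of positive measure, it gives positive probability to a strictly dominated strategy. Correcting the flaw gives a rule that does strictly better against everything, as in Germano's Corollary 1. So (ii) holds whenever all outsiders are flawed.

*Proof of necessity.* Let $R'$ select $Q$, and delete rules one at a time. Condition (i) is immediate. For (ii), take the first rule of $P$ to be deleted.

For (iii), let the $t$th deleted rule be $e_t$, belonging to player $i_t$. It is dominated by a mixture $d_t$ of that player's other remaining rules. Define substitutions whose values are mixtures over $R'_i$ as follows: $f_0$ is the identity, and $f_t$ arises from $f_{t-1}$ by transferring all weight on $e_t$ to $d_t$. Then $f_t$ uses only rules that remain after step $t$, so the last substitution is a retraction $m$. Put
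$$D_i=\sum_{t:\,i_t=i}(u\circ f_t-u\circ f_{t-1})\in L_i .$$
These functions sum to $u\circ m-u$. At $r$, the $i$th coordinate of the $t$th summand equals the weight of $e_t$ in $f_{t-1}(r^i)$ times
$$u^i\big(d_t-e_t,\ f_{t-1}(r^{-i})\big)>0 .$$
If $r^i$ is an outsider, that weight is one at the step where $e_t=r^i$. Hence $D^i_i(r)>0$. $\square$

*Proof of sufficiency.* We may assume $Q\ne R$. Fix $m$ and the $D_i$ from (iii), and $c>0$ with $D_i^i(r)\ge c$ whenever $r^i\notin Q_i$. Each outsider $r$ will be joined to $m(r)$ by a chain of catalysts. Moving along the chains in turn gives the players gains proportional to the functions $B_i$ defined below, which may have the wrong sign. Correlations will convert $B_i$ into $D_i$.

*Step 1: The required corrections.* Let $m_{\le i}$ be the substitution that applies $m$ to players $1,\dots,i$ and leaves the others alone. Put
$$B_i=u\circ m_{\le i}-u\circ m_{\le i-1},\qquad E_i=D_i-B_i,\qquad H_j=E_1+\dots+E_j .\tag{2}$$
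Then $B_i,E_i\in L_i$ and $H_0=H_n=0$.

For $F:R\to\mathbb R^n$, let $(M_jF)(r)$ be the average of $F(\cdot,r^{-j})$ under the mixture $m(r^j)$. The operators $M_j$ commute. For $T,C\subset I$, put
$$J_T=\prod_{j\in T}(1-M_j)\prod_{j\notin T}M_j,\qquad M_{-C}=\prod_{j\notin C}M_j=\sum_{T\subset C}J_T .$$
Since $M_i$ vanishes on $L_i$, we have $J_TE_i=0$ if $i\notin T$. Since $\sum_iE_i=0$, we also have $J_{\{i\}}E_i=0$.

For a substitution $f$, multilinearity gives
$$J_T(u\circ f)(r)=u\big((f(r^l)-m(r^l))_{l\in T},\ (m(r^l))_{l\notin T}\big).$$
Hence, for each pair $(T,j)$ with $|T|\ge2$ and $j\in T$, the function $J_TH_j$ is a finite sum of terms
$$r\mapsto u\big((x_a^l(r^l))_{l\in T},\ (m(r^l))_{l\notin T}\big),\tag{3}$$
where $x_a^l(r^l)$ is a direction, equal to zero if $r^l\in Q_l$. Let $A$ index all these terms, and let $(T_a,j_a)$ be the pair to which term $a$ belongs. Adding a zero term if necessary, we take $A$ nonempty.

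We shall choose parameters $\varepsilon,\xi,\theta,N$, in that order. Constants in $O(\cdot)$ depend only on the data fixed so far. Take $\varepsilon\in(0,\frac12)$ small enough to make (6) and (7) below positive.

*Step 2: Improving the outsiders.* By repeated use of (ii), list all players' outsiders as $o_1,\dots,o_h$ with the following property. Each $o_s$ is dominated by some rule $d_s$, with margin at least $\beta>0$, when opponents are confined to $Q$ and to outsiders later in the list.

Let a device $z\in\{0,\dots,h\}$ take each value $s\ge1$ with probability $\xi^s$. Define $\hat o_s$ to follow
$$o_s\ \text{ if }z<s,\qquad d_s\ \text{ if }z=s,\qquad m(o_s)\ \text{ if }z>s .$$
Suppose each opponent uses a mixture of rules in $Q$, an outsider later than $o_s$, or any $\hat o_{s'}$. When $z=s$, all opponents follow mixtures from $Q$ or later outsiders. So the gain from replacing $o_s$ by $\hat o_s$ is at least
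$$\beta\xi^s-2\Lambda\xi^{s+1}/(1-\xi).$$
Choose $\xi$ so small that all these bounds exceed some $\eta>0$ and $\Pr[z\ne0]\le\varepsilon$. Then choose $\theta\in(0,1)$ with $(1-\theta)\eta>2\Lambda\theta$.

*Step 3: The catalysts.* For each outsider $r$ of player $i$, add rules $[r,k]$, $k=0,\dots,N$. The **position** of $[r,k]$ is $nk+i$. Let $\ell$ be the number of binary digits of $n(N+1)$, and put $\lambda=(1-\theta)/N$.

The device selects one of $N$ **blocks**, each with probability $\lambda$, or a **signal state**, with probability $\theta$. In block $t\in\{1,\dots,N\}$ it also draws $z$. There $[r,k]$ follows $m(r)$ if $t\le k$, and $\hat r$ if $t>k$.

For the signal state, let $\bar\sigma$ be the uniform strategy and put
$$\tilde m(r)=(1-\varepsilon-\varepsilon^2)\,m(r)+\varepsilon r+\varepsilon^2\bar\sigma$$
for outsiders $r$. For rules $q$ in $Q$, put $\tilde m(q)=q$. The device draws $a\in A$ uniformly, and then the functions $(g_l)$ of Lemma 3 for $(T_a,j_a)$. The catalyst $[r,k]$ of player $l$ follows $\tilde m(r)$ if $l\notin T_a$, and otherwise follows
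$$\tilde m(r)+\delta_a\,g_l(nk+l)\,x_a^l(r),\qquad\text{where }\ \delta_a^{|T_a|}=|A|\,\ell^{|T_a|-1}\lambda/\theta .\tag{4}$$
Since $\ell$ grows logarithmically in $N$, each $\delta_a$ tends to zero as $N\to\infty$. Choose $N$ so large that every coordinate of the perturbation in (4) is at most $\varepsilon^2/|S_l|$ in absolute value. Then (4) is a rule. Lemma 2 realizes all the catalysts in the given environment.

Consider a profile in which each player $l$ uses either a rule $r^l\in Q_l$ or a catalyst $[r^l,k_l]$. If all members of $T$ use catalysts, call the one with the highest position the **leader** of $T$. Expanding multilinearly and applying Lemma 3, the signal state contributes
$$\theta\,u(\tilde m(r))+\lambda\sum_{a\in A}\mathbf 1[j_a\text{ leads }T_a]\;u\big((x_a^l(r^l))_{l\in T_a},(\tilde m(r^l))_{l\notin T_a}\big)\tag{5}$$
to the payoff vector. Terms for which a member of $T_a$ uses a rule in $Q$ are zero. By (3), the terms belonging to a set $T$ with leader $j$ add up to $\lambda\,(J_TH_j(r)+O(\varepsilon))$.

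*Step 4: Deleting the outsiders.* Delete $o_1,\dots,o_h$ in order. When the turn of $o_s$ comes, every remaining rule of an opponent behaves, in each block, in one of the ways allowed in Step 2. So $[o_s,0]$ dominates $o_s$ by at least $(1-\theta)\eta-2\Lambda\theta>0$.

*Step 5: Moving along the chains.* Delete the catalysts with $k<N$ in order of position. We show that, when its turn comes, $[r^i,k]$ is dominated by $[r^i,k+1]$.

Write $\tau=nk+i$, and fix remaining rules of the opponents, with underlying profile $r\in R$ as in (5). Their catalysts have positions above $\tau$. Let $C$ consist of $i$ and the opponents whose positions lie between $\tau$ and $\tau+n$. Thus an opponent $j\in C$ has $k_j=k+1$ if $j<i$, and $k_j=k$ if $j>i$.

Among the blocks, the switch matters only in block $k+1$, where player $i$ moves from $\hat r^i$ to $m(r^i)$. There an opponent $j$ follows $\hat r^j$ if $j\in C$ and $j>i$, and follows $m(r^j)$ otherwise. The gain in the blocks is therefore
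$$\lambda\big((M_{-C}B_i)^i(r)+O(\varepsilon)\big).$$

In (5), the switch affects only who leads. The terms of a set $T$ do not change if $i\notin T$, if a member of $T$ uses a rule in $Q$, or if a member of $T$ has a position above $\tau+n$. This leaves the sets with $i\in T\subset C$ and $|T|\ge2$.

After the switch, $i$ leads such a set. Before it, the leader $j$ is the largest member of $T$ below $i$ or, if there is none, the largest member of $T$. In both cases $J_TH_j=J_TH_{i-1}$. Indeed, $J_TE_l=0$ for $l\notin T$, and in the second case both sides vanish because $H_0=H_n=0$. So the terms of $T$ change by $\lambda(J_TE_i(r)+O(\varepsilon))$. For all other $T\subset C$ we have $J_TE_i=0$ by Step 1. Summing over $T$, the gain in the signal state is
$$\lambda\big((M_{-C}E_i)^i(r)+O(\varepsilon)\big).$$

Now $B_i+E_i=D_i$, and $M_{-C}$ averages only over opponents' rules. The total gain is thus
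$$\lambda\big((M_{-C}D_i)^i(r)+O(\varepsilon)\big)\ \ge\ \lambda\,(c-O(\varepsilon))>0 .\tag{6}$$

*Step 6: Deleting the last catalysts.* The rule $[r,N]$ agrees with $m(r)$ in every block. In every realization of the signal state it equals $m(r)+\varepsilon(r-m(r))+O(\varepsilon^2)$, uniformly on $G$, while each opponent is within $O(\varepsilon)$ of a mixture from $Q$. By (1), the mixture $m(r)$ dominates $[r,N]$ by at least
$$\theta\,(\varepsilon c-O(\varepsilon^2))>0 .\tag{7}$$
Only $Q$ remains, and by (i) deletion stops. $\square$

The catalysts need not randomize or make infinitely fine distinctions. By the theorem of Dvoretzky, Wald, and Wolfowitz, they can be replaced one at a time by pure-valued rules without changing the expanded average game. These can then be approximated in measure by pure-valued rules that are constant on the cells of a finite grid in payoff space. The deletions rest on finitely many strict inequalities, which a close enough approximation preserves.

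### 3.2 Strict Equilibria

Call $Q$ **closed** if every outsider of every player $i$ is strictly dominated against $Q_{-i}$ by a mixture from $Q_i$. This is closure under rational behavior (Basu and Weibull (1991)), with correlated beliefs. A single profile is closed exactly when it is a strict equilibrium of $\gamma_\infty$. By (1), condition (iii) implies that $Q$ is closed. Usually it says nothing more.

**Definition 2** *There is **conflict at** $Q$ if, for some numbering of the players, each pair $i<j$ has directions $x^i,x^j$ with*
$$u^i(x^i,x^j,q^{-ij})>0\ge u^j(x^i,x^j,q^{-ij})\qquad\text{for all }q\in Q .$$

**Proposition 2** *If there is conflict at $Q$, then $Q$ is selectable if and only if it is closed and satisfies (i) and (ii). There is conflict at $Q$ in each of the following cases:*

*(a) the support of $\mu$ contains all games with payoffs in $[0,1]$;*

*(b) $\mu$ vanishes on hyperplanes, and each rule in $Q$ takes finitely many values.*

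*Proof.* Let $Q$ be closed, and let $m$ send each outsider to a mixture that dominates it against $Q$. For $i<j$, use the directions of Definition 2 to define
$$F_{ij}(r)=\mathbf 1[r^i\notin Q_i,\ r^j\notin Q_j]\;u\big(x^i,x^j,m(r^{-ij})\big).$$
Write $x^i$ and $x^j$ as multiples of differences of rules, $y-y'$ and $w-w'$. Consider the four substitutions that send all outsiders of $i$ to $y$ or to $y'$, send all outsiders of $j$ to $w$ or to $w'$, and agree with $m$ for the other players. Then $F_{ij}$ is a multiple of the alternating sum of the four functions $u\circ f$. Hence $F_{ij}\in L_i\cap L_j$.

With $B_i$ from (2), set
$$D_i=B_i+K\Big(\sum_{j>i}F_{ij}-\sum_{j<i}F_{ji}\Big).$$
These functions sum to $u\circ m-u$, and each term added to $B_i$ has nonnegative $i$th coordinate. Let $r^i$ be an outsider. If $r^j\in Q_j$ for all $j>i$, then $B^i_i(r)>0$ by the choice of $m$. Otherwise some $F^i_{ij}(r)$ is positive. So (iii) holds for large $K$.

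To verify conflict, let $z^l$ be the difference of two pure strategies of player $l$. In case (a), the games with
$$\gamma^i(z^i,z^j,s^{-ij})>0>\gamma^j(z^i,z^j,s^{-ij})\quad\text{for all pure }s^{-ij}$$
form an open set $Y$ that meets the support of $\mu$. Take $x^i=\mathbf 1_Yz^i$ and $x^j=z^j$.

In case (b), take a set $Y$ of positive measure on which all rules in $Q$ are constant. The linear forms $\gamma\mapsto\gamma^l(z^i,z^j,s^{-ij})$, indexed by $l\in\{i,j\}$ and $s^{-ij}$, involve disjoint sets of payoffs. Since $\mu$ vanishes on hyperplanes, they are linearly independent in $L^2(Y,\mu)$. Some linear combination $\chi$ of them therefore has inner product $1$ with each form of player $i$, and $-1$ with each form of player $j$. Take $x^i=\chi\mathbf 1_Yz^i$ and $x^j=z^j$. $\square$

**Corollary 1** *Suppose (a) or (b) holds for $Q=\{q\}$, and every outsider is flawed. If $q$ is a strict equilibrium of $\gamma_\infty$, there is a finite expansion in which $\rho_t\to q$ almost surely, from every interior state and under every stochastic aggregate log-monotonic dynamics.*

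By Germano's Proposition 2, such a limit must be a Nash equilibrium of $\gamma_\infty$. The corollary is therefore sharp up to payoff ties.

**Example 1.** Consider Germano's Example 1, with uniformly drawn $2\times2$ games and the rules Naive (best reply to uniform play), Pessimistic (maxmin), and Altruistic (aim at the largest joint payoff). In his computed average game, all-Naive and all-Altruistic are strict equilibria, with payoffs $.617$ and $.712$.

To check (ii), consider the games near

| | $L$ | $R$ |
|---|---|---|
| $T$ | .5, .9 | .5, .1 |
| $B$ | .6, .5 | .1, .1 |

All three rules of player 2 choose $L$, and all three rules of player 1 choose $T$. Switching to $B$ on this neighborhood strictly improves each rule of player 1 against every rule of player 2. The same holds with roles reversed. So both equilibria are selectable. In particular, finitely many catalysts make Altruistic take over almost surely from every interior state, although it sometimes plays strictly dominated strategies.

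### 3.3 Potential Games

Let $n=2$. Call the environment a **potential environment** if there are weights $w_1,w_2>0$, independent of $\gamma$, such that $(w_1\gamma^1,w_2\gamma^2)$ has an exact potential $\phi_\gamma$ for almost every $\gamma$. By Monderer and Shapley (1996), such a potential exists exactly when $w_1\gamma^1(z^1,z^2)=w_2\gamma^2(z^1,z^2)$ for all differences $z^1,z^2$ of pure strategies. Normalize $\phi_\gamma$ to vanish at a fixed profile. Then $\Phi(r)=\int\phi_\gamma(r(\gamma))\,d\mu$ is a weighted potential for the average game of every expansion.

**Proposition 3** *Let $n=2$.*

*(a) Outside potential environments, $Q$ is selectable if and only if it is closed and satisfies (i) and (ii).*

*(b) In a potential environment, $Q$ is selectable if and only if it satisfies (i) and (ii) and some retraction $m$ has $\Phi(m(r))>\Phi(r)$ for all $r\in R\setminus Q$.*

*Proof.* Let $V=\{u(x^1,x^2):x^1,x^2\text{ directions}\}$. This set is closed under scalar multiplication, and it is convex by Lemma 2. So it is a subspace of $\mathbb R^2$. Testing with $x^1=\mathbf 1_Yz^1$ and $x^2=z^2$, for Borel sets $Y$, shows that the environment is potential with weights $w$ exactly when $V\subset\{v:w_1v^1=w_2v^2\}$.

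In case (a), $V$ is therefore the plane, an axis, or a line of negative slope. After exchanging the players if necessary, it contains a vector with $v^1>0\ge v^2$. Proposition 2 applies.

In case (b), necessity follows from the substitutions $f_t$ in the proof of Proposition 1. Indeed, $\Phi(f_t(r))$ never decreases, and it increases at some step if $r\notin Q$.

For sufficiency, the inequality on $\Phi$ shows that $m(r^i)$ dominates each outsider $r^i$ against $Q_{-i}$. So $B^2_2(r)>0$ whenever $r^2$ is an outsider, and $B_1^1(r)>0$ whenever $r^1$ alone is an outsider. If $V=\{0\}$, then $B_1^1$ does not depend on $r^2$, and $D_i=B_i$ satisfies (iii).

Otherwise $v=(1/w_1,1/w_2)\in V$. For each pair of outsiders $r_0$, the function $r\mapsto\mathbf 1[r=r_0]\,v$ lies in $L_1\cap L_2$. This follows as for $F_{ij}$, using substitutions that change only $r_0^1$ and $r_0^2$. We may thus take $D_1=B_1+\chi v$ and $D_2=B_2-\chi v$, for any real function $\chi$ supported on pairs of outsiders. At such a pair,
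$$w_1D_1^1(r)+w_2D_2^2(r)=\Phi(m(r))-\Phi(r)>0 .$$
Choosing $\chi(r)$ to make the two summands equal gives (iii). $\square$

**Corollary 2** *Let $n=2$, and let $\{q\}$ satisfy (ii). In a potential environment, $q$ is selectable if and only if it is the unique maximizer of $\Phi$ on $R$. In any other environment, it is selectable if and only if it is a strict equilibrium of $\gamma_\infty$.*

**Example 2.** Consider stag hunts in which Stag pays player $i$ the amount $a^i+e$ against Stag and $e$ against Hare, while Hare pays $b+e$. The variables $b\in[0,1]$, $e\in[0,\frac18]$, and $a^1,a^2\in[1,1+d]$ are independent and uniform, with $0\le d\le1$. The case $d=0$ is Germano's Example 4. Following his labels, let PDN always choose Stag, and let RDN choose Stag when $b<\frac12$. Suppose each rule takes the other action by mistake with probability $\epsilon\in(0,\frac14)$.

The rules differ only when $b\ge\frac12$. Against an opponent who then plays Stag with probability $y$, the advantage of PDN has the sign of $(1+\frac d2)y-\frac34$. So both symmetric profiles are strict equilibria. Removing the mistakes on $b<\frac12$ improves either rule against both rules, so (ii) holds.

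If $d=0$, there is a potential $p^1p^2-b(p^1+p^2)$, where $p^i$ is the probability of Stag. Its conditional mean on $b\ge\frac12$ is $\epsilon^2-\frac32\epsilon$ at all-RDN, $\epsilon^2-\frac12\epsilon-\frac12$ at all-PDN, and $\epsilon-\epsilon^2-\frac34$ at the other two profiles. Hence all-RDN is the only selectable profile.

If $d>0$, however small, the ratio $a^1/a^2$ is not constant, so no common weights exist. Now all-PDN is selectable too, even though each individual game is still a weighted potential game.

The next two examples show that Corollary 2 needs both two players and an atomless $\mu$. In each, the players have a common payoff and strategies $0$, $1$, and $1^*$. Strategy $1^*$ acts like $1$, but each use of it lowers the payoff by $\frac1{20}$. The listed rules are "always $0$" and "always $1^*$," and $q$ is the all-$0$ profile. The outsiders are flawed, so (ii) holds.

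**Example 3.** Let $n=3$, with payoff
$$e-3(a_1+a_2+a_3)+5a_1(a_2+a_3)-2a_2a_3$$
at $a\in\{0,1\}^3$, where $e$ is uniform on $[0,1]$. Then $q$ uniquely maximizes the common average payoff $U$. For any rule profile $r$, put
$$\Psi(r)=U(r^1,r^2,q^3)+U(r^1,q^2,r^3)-U(r^1,q^2,q^3).$$
A change of $r^1$ changes $\Psi$ exactly as it changes $U$. A change of $r^2$ changes $\Psi$ by player 2's gain against $(r^1,q^3)$, and similarly for player 3. If $q$ were selectable, its rules would never be deleted, so $\Psi(f_t(r))$ would be nondecreasing along the substitutions in the proof of Proposition 1. But $\Psi(1^*,1^*,1^*)-\Psi(q)=1-\frac3{20}>0$. So $q$ is not selectable.

**Example 4.** Let $n=2$, with payoff $2$ at $(0,0)$, $1$ at $(1,1)$, and $0$ after miscoordination. If a uniform random constant is added to all payoffs, $q$ is selectable by Corollary 2.

Without that constant, $\mu$ is a point mass and rules are just mixed strategies. Call a rule *high* if it gives $\{1,1^*\}$ probability at least $\frac45$. Against a high rule, $1^*$ beats every rule that is not high by at least $\frac15\cdot\frac25-\frac1{20}>0$. In every finite expansion, best replies to high rules are therefore high. A cycle of best replies among high rules is never deleted, so $q$ is not selectable.

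### 3.4 The Hannan Set

Finally, let the winner be a new profile that switches among old ones according to the game drawn. The **Hannan set** of $\gamma_\infty$ consists of the $p\in\Delta(R)$ with $u^i(p)\ge u^i(r^i,p^{-i})$ for all $i$ and $r^i\in R_i$.

Say that a rule profile $q$ **$\epsilon$-reproduces** $p$ if there are disjoint sets $G_r$, $r\in R$, such that $\mu(G_r)=(1-\epsilon)p(r)$, $q=r$ on $G_r$, and each set is representative:
$$\int_{G_r}\gamma(r'(\gamma))\,d\mu=\mu(G_r)\,u(r')\qquad\text{for all }r'\in R .$$

**Proposition 4** *Suppose the support of $\mu$ contains all games with payoffs in $[0,1]$, and every rule in $R$ is flawed. Then $p$ lies in the Hannan set of $\gamma_\infty$ if and only if, for every $\epsilon\in(0,1)$, some finite expansion is dominance solvable with a solution that $\epsilon$-reproduces $p$.*

*Proof.* A solution is a Nash equilibrium of its expansion. If it $\epsilon$-reproduces $p$, then
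$$(1-\epsilon)\big(u^i(p)-u^i(r^i,p^{-i})\big)+2\Lambda\epsilon\ge0\qquad\text{for all }r^i\in R_i .$$
Letting $\epsilon\to0$ gives the Hannan inequalities.

Conversely, let $p$ satisfy them. The Nash correspondence has closed graph and nonempty values, so it has a Borel selection $s$. By Lemma 2, let $q$ follow each $r\in R$ with probability $(1-\epsilon)p(r)$, and $s$ with probability $\epsilon$. For $r^i\in R_i$,
$$u^i(q)-u^i(r^i,q^{-i})=(1-\epsilon)\big(u^i(p)-u^i(r^i,p^{-i})\big)+\epsilon\big(u^i(s)-u^i(r^i,s^{-i})\big).$$
The first term is nonnegative, and the second is positive because $r^i$ is flawed. So $q$ is a strict equilibrium once its components are added to $R$. All outsiders are flawed, and Proposition 2(a) applies. $\square$

## 4 Conclusion

When games vary enough and the listed rules are imperfect, rules that leave no trace in the long run can decide which strict equilibrium prevails. No criterion for choosing among strict equilibria of the average game is then robust to the omission of such rules. For two players, potential environments are the only exception.

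The analysis has three limits. We have not minimized the number of catalysts, which our construction makes large when the rivals are nearly optimal. Distributions with atoms need a different criterion, as Example 4 shows. Finally, the necessity statements concern iterated dominance, and a particular dynamics might converge globally in an expansion that is not dominance solvable.
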